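\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of a Sharp Eigenvalue Bound\\
in the Tangent Space of Isospectral Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\lambda_i$ be a simple eigenvalue of a complex diagonal matrix $D$, at
distance $\eta_i$ from the other eigenvalues, and let $E=DB-BD$ be a commutator
perturbation. Hrobat and Nakatsukasa [arXiv:2602.22084] bounded the displacement
of $\lambda_i$ under small perturbations of this form by a quantity of order
$\|E\|^2/\eta_i$. Their proof estimates left and right eigenvectors and
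integrates the derivative of the eigenvalue. In this work, we obtain their bounds
from one orthogonal projection of the eigenvector equation, without inverting a
matrix or differentiating. The same argument gives more: if
$\rho_i=\|E\|/\eta_i<1/2$, the displacement is at most
\[
\frac{2\|E\|\min\{\|B(i,:)\|,\|B(:,i)\|\}}{1+\sqrt{1-4\rho_i^2}},
\]
and equality is attained for every such value of $\rho_i$. We also recover their
eigenvector bounds and, for $\rho_i\le1/4$, prove with explicit constants two
higher-order eigenvalue bounds that they state without proof.
\end{abstract}

\section{Introduction}

Eigenvalue perturbation bounds are among the basic tools of numerical linear
algebra \cite{SS}. When a normal matrix is perturbed by $E$, the Bauer--Fike
theorem \cite{BF} places every new eigenvalue within $\|E\|$ of an old one, where
$\|\cdot\|$ is the spectral norm. Structure in $E$ can reduce this to second
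order. For a Hermitian matrix with two diagonal blocks whose spectra are
$\eta>0$ apart, and a Hermitian block off-diagonal $E$, Li and Li \cite{LL}
sharpened a bound of Mathias \cite{Mat} to
\begin{equation}\label{eq:lili}
\frac{2\|E\|^2}{\eta+\sqrt{\eta^2+4\|E\|^2}}.
\end{equation}
Zhang and Li \cite{ZL} recently extended this to unitarily invariant norms.
Quadratic bounds for more general eigenvalue problems are discussed in \cite{Nak}.

Hrobat and Nakatsukasa \cite{HN} study a complex diagonal matrix $D$ under a
perturbation
\[ E=DB-BD, \]
which need not be Hermitian. Their main eigenvalue theorem
\cite[Theorem 3.9]{HN}, restated here as Corollary~\ref{cor:HN}, says that a
simple eigenvalue $\lambda_i$ moves by at most about
$\|E\|(\|B(i,:)\|+\|B(:,i)\|)/2$ when $\|E\|$ is small relative to the gap
$\eta_i$. This can be far smaller than $\|E\|^2/\eta_i$, because $B$ sees all the
differences $\lambda_i-\lambda_j$. Their proof first bounds the right and left
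eigenvectors of $D+tE$, using the Bauer--Fike theorem and the pseudoinverse of
$D-\lambda_iI$. It then inserts these bounds in the formula for the derivative of
an eigenvalue, estimates the resulting quotient, and integrates in $t$.

In this work, we replace these steps by one inequality. If $x$ is a unit
eigenvector of $D+E$, then
\begin{equation}\label{eq:idea}
|x(i)|\,\|(D-\lambda_iI)x\|\le\|E\|.
\end{equation}
This follows in one line by projecting onto $x^\perp$. It bounds the eigenvalue
displacement in terms of $|x(i)|$, and it also keeps $|x(i)|$ away from zero
along the perturbation. For $\|E\|<\eta_i/2$, the outcome is the sharp bound of
Theorem~\ref{thm:main}, which implies both bounds of \cite[Theorem 3.9]{HN}. The
only outside fact we use is the standard continuity of eigenvalues and of simple
eigenvectors, which is already needed to define the perturbed eigenpair.

Two lines of earlier work are close to ours. The first obtains quadratic bounds
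by eliminating the other components of the eigenvector, through a Schur
complement \cite{Mat,DSS} or a Riccati equation \cite[\S V]{SS}. This requires
locating the eigenvalue and controlling an inverse; we compare it with our
argument in Section~\ref{sub:values}. The second is the $\sin2\theta$ theorem of
Davis \cite{Dav} and Davis and Kahan \cite{DK} for Hermitian matrices, together
with the invariant subspace bound of Karow and Kressner \cite{KK} for
non-Hermitian ones. The lower bound on $|x(i)|$ that we derive from
\eqref{eq:idea} is a one-vector estimate of this type. We do not claim it as new,
nor the norm-only eigenvalue bound that follows from it. Our contribution is the
observation that the single inequality \eqref{eq:idea} yields this estimate and
the dependence on $B$ at once.

Section~\ref{sec:setting} fixes the setting. Section~\ref{sub:values} contains
the main theorem and its complete proof. Sections~\ref{sub:vectors}
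and~\ref{sub:higher}, which that proof does not use, treat eigenvectors and
higher-order bounds.

\section{Description of the setting}\label{sec:setting}

Throughout, $D=\diag(\lambda_1,\dots,\lambda_n)\in\C^{n\times n}$ with $n\ge2$,
and the index $i$ is fixed so that $\lambda_i$ is simple. The perturbation is
$E=DB-BD$, that is,
\begin{equation}\label{eq:entries}
E(j,k)=(\lambda_j-\lambda_k)B(j,k).
\end{equation}
The diagonal of $B$ does not affect $E$, and we take it to be zero. If all the
$\lambda_j$ are distinct, as in \cite{HN}, these perturbations are exactly the
matrices with zero diagonal, and they form the tangent space at $D$ to the
isospectral manifold. The case of a diagonalizable $A=XDX^{-1}$ perturbed by
$AB-BA$ reduces to this one on replacing $B$ by the off-diagonal part of
$X^{-1}BX$ and $E$ by $X^{-1}EX$.

We write $B(i,:)$ and $B(:,i)$ for the $i$-th row and column of $B$, and set
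\[
\eta_i=\min_{j\ne i}|\lambda_i-\lambda_j|,\qquad
\rho_i=\frac{\|E\|}{\eta_i}.
\]
By \eqref{eq:entries}, both $\|B(i,:)\|$ and $\|B(:,i)\|$ are at most $\rho_i$.

\begin{definition}\label{def:branch}
For $t\in[0,1]$ with $t\rho_i<1/2$, let $\lambda_i(t)$ be the eigenvalue of
$D+tE$ that continues $\lambda_i$, and let $\Delta(t)=\lambda_i(t)-\lambda_i$.
\end{definition}

This is well defined for the usual reason. If $|z-\lambda_i|=\eta_i/2$ and
$\|x\|=1$, then $\|(D-zI)x\|\ge\eta_i/2>\|tEx\|$, so no eigenvalue crosses this
circle. Since eigenvalues are continuous, the circle always encloses exactly one,
counted with multiplicity. Thus $\lambda_i(t)$ is simple, and a simple eigenvalue
of a continuous matrix family has a unit eigenvector that is continuous up to a
phase \cite[Ch.~II]{Kato}.

\section{Bounds for eigenvalues and eigenvectors}

\subsection{Non-asymptotic bounds on perturbed eigenvalues}\label{sub:values}

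\begin{theorem}[Sharp bound on eigenvalues]\label{thm:main}
Let $D$, $E$, $B$ and $\lambda_i$ be as in Section~\ref{sec:setting}. For
$t\in[0,1]$ with $t\rho_i<1/2$,
\begin{equation}\label{eq:main}
|\lambda_i(t)-\lambda_i|\le
\frac{2t^2\|E\|\min\{\|B(i,:)\|,\|B(:,i)\|\}}{1+\sqrt{1-4t^2\rho_i^2}}.
\end{equation}
\end{theorem}

\begin{proof}
Let $x$ be a unit eigenvector for $\lambda_i(t)$, and put
\[
p=|x(i)|^2,\qquad w=(D-\lambda_iI)x=\Delta(t)x-tEx.
\]
Since $w(i)=0$, the Cauchy--Schwarz inequality gives
$|x^*w|^2\le(1-p)\|w\|^2$. Projecting onto $x^\perp$ removes the term
$\Delta(t)x$, so
\begin{equation}\label{eq:key}
p\|w\|^2\le\|w\|^2-|x^*w|^2=\|(I-xx^*)w\|^2=\|(I-xx^*)tEx\|^2\le t^2\|E\|^2.
\end{equation}
By $w(i)=0$ and \eqref{eq:entries}, we have
$\Delta(t)x(i)=tE(i,:)x=-tB(i,:)w$. By the definition of the gap,
$\|w\|^2\ge\eta_i^2(1-p)$. Combining each of these with \eqref{eq:key} gives
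\begin{equation}\label{eq:two}
p\,|\Delta(t)|\le t^2\|E\|\,\|B(i,:)\|
\qquad\text{and}\qquad
p(1-p)\le t^2\rho_i^2.
\end{equation}
The second inequality says that $|2p-1|\ge\sqrt{1-4t^2\rho_i^2}>0$. As $p$ is
continuous in $t$ and equals $1$ at $t=0$, the number $2p-1$ stays positive.
Hence $2p\ge1+\sqrt{1-4t^2\rho_i^2}$, and the first inequality gives the bound
with $\|B(i,:)\|$. Transposing $D+tE$ preserves its eigenvalues and $\|E\|$ and
replaces $B$ by $-B^T$, which gives the bound with $\|B(:,i)\|$.
\end{proof}

The main theorem of \cite{HN} is an immediate consequence. The conditions below
say only that its denominators are positive; they are implicit in \cite{HN},
where the proof divides by these quantities.

\begin{corollary}[{\cite[Theorem 3.9]{HN}}]\label{cor:HN}
Let $t\in[0,1]$ and $\rho_i<1/2$, and write $b=\|B(:,i)\|$, $c=\|B(i,:)\|$. If
$bc<(1-2\rho_i)^2$, then
\begin{equation}\label{eq:HN1}
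|\lambda_i(t)-\lambda_i|\le
\frac{t^2\|E\|\frac{b+c}{2}+\frac{t^3\|E\|\,bc}{3(1-2\rho_i)}}
{1-2\rho_i-\frac{bc}{1-2\rho_i}}.
\end{equation}
If $\rho_i<1/3$, then
\begin{equation}\label{eq:HN2}
|\lambda_i(t)-\lambda_i|\le
\frac{t^2\|E\|\bigl(\rho_i+\frac t3\frac{\rho_i^2}{1-\rho_i}\bigr)}
{1-2\rho_i-\frac{\rho_i^2}{1-2\rho_i}}.
\end{equation}
\end{corollary}

\begin{proof}
Since $\sqrt s\ge s$ on $[0,1]$,
\begin{equation}\label{eq:sqrt}
\tfrac12\Bigl(1+\sqrt{1-4t^2\rho_i^2}\Bigr)\ge1-2t^2\rho_i^2\ge1-2\rho_i.
\end{equation}
Thus \eqref{eq:main} is at most $t^2\|E\|\min\{b,c\}/(1-2\rho_i)$. In
\eqref{eq:HN1} and \eqref{eq:HN2} the numerators are at least
$t^2\|E\|\min\{b,c\}$, and the denominators lie in $(0,1-2\rho_i]$.
\end{proof}

Some comments are in order. First, \eqref{eq:main} is attained. For
$\eta>0$ and $\varepsilon\ge0$, take
\[
D=\begin{bmatrix}0&0\\0&\eta\end{bmatrix},\qquad
E=\begin{bmatrix}0&\varepsilon\\-\varepsilon&0\end{bmatrix},\qquad
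B=-\frac{\varepsilon}{\eta}\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
The characteristic polynomial of $D+tE$ is $z^2-\eta z+t^2\varepsilon^2$, so
\[
\lambda_1(t)=\frac{2t^2\varepsilon^2}{\eta+\sqrt{\eta^2-4t^2\varepsilon^2}},
\]
which equals the right-hand side of \eqref{eq:main} whenever $t\rho_1<1/2$. At
$t\rho_1=1/2$ the two eigenvalues collide. For $t=1$ this expression is the Li--Li
bound \eqref{eq:lili} with the sign under the root reversed.

Second, \cite{HN} prints \eqref{eq:HN1} and \eqref{eq:HN2} as a chain. To compare
the two right-hand sides, the factor $1-\rho_i$ in \eqref{eq:HN2} should read
$1-2\rho_i$, as the example above shows; the comparison then follows from
$b,c\le\rho_i$. This misprint does not affect either bound on
$|\lambda_i(t)-\lambda_i|$, and we have proved both as printed.

Third, the elimination method can also be used to shorten the proof in
\cite{HN}. One proves $|\Delta(t)|\le t\|E\|$ by Bauer--Fike, solves for the other
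components of the eigenvector, bounds the resulting inverse by a Neumann series,
and substitutes in row $i$. This gives $t^2\|E\|\|B(:,i)\|/(1-2t\rho_i)$. The
projection in \eqref{eq:key} makes the preliminary bound on $\Delta(t)$, the
inverse and the series unnecessary, because $\Delta(t)$ drops out. It also
replaces the unbounded factor $1/(1-2t\rho_i)$ by one that is less than $2$.

\subsection{Non-asymptotic bounds on perturbed eigenvectors}\label{sub:vectors}

For completeness, we recover the companion result \cite[Theorem 3.8]{HN}. The
argument in this subsection is essentially the one in \cite{HN}, with
Theorem~\ref{thm:main} in place of Bauer--Fike.

Since $p>1/2$ in the proof above, we may scale the eigenvector $x_i(t)$ of
$\lambda_i(t)$ so that its $i$-th entry is $1$. With the pseudoinverse
$S=(D-\lambda_iI)^\dagger$, define
\[
r^{(0)}=x_i(t)-e_i,\qquad
r^{(1)}=r^{(0)}+tB(:,i),\qquad
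r^{(2)}=r^{(1)}-t^2SEB(:,i).
\]

\begin{theorem}[Bounds on eigenvectors]\label{thm:vec}
Let $t\in[0,1]$ with $t\rho_i<1/2$, and put
$\kappa=(|\Delta(t)|+t\|E\|)/\eta_i$. Then $\kappa\le2t\rho_i$, and
\[
\|r^{(0)}\|\le\frac{t\|B(:,i)\|}{1-\kappa},\qquad
\|r^{(1)}\|\le\kappa\|r^{(0)}\|,\qquad
\|r^{(2)}\|\le\Bigl(\frac{|\Delta(t)|}{\eta_i}+t\rho_i\kappa\Bigr)\|r^{(0)}\|.
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} gives $|\Delta(t)|/\eta_i\le2t^2\rho_i^2\le t\rho_i$, so
$\kappa\le2t\rho_i<1$. Apply $S$ to
$(D-\lambda_iI)x_i(t)=(\Delta(t)I-tE)x_i(t)$. As $Se_i=0$ and $SEe_i=B(:,i)$, we
obtain
\[
r^{(1)}=S(\Delta(t)I-tE)r^{(0)},\qquad\text{and hence}\qquad
r^{(2)}=\Delta(t)Sr^{(0)}-tSEr^{(1)}.
\]
Since $\|S\|=1/\eta_i$, these give the second and third bounds. The first follows
from $\|r^{(0)}\|\le t\|B(:,i)\|+\kappa\|r^{(0)}\|$.
\end{proof}

Inserting the first bound in the other two, and using $\kappa\le2t\rho_i$ and
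$\|B(:,i)\|\le\rho_i$ as needed, gives each of the bounds listed in
\cite[Theorem 3.8]{HN}.

\subsection{Higher-order bounds on eigenvalues}\label{sub:higher}

The next two inequalities appear without proof, and with unspecified constants,
as \cite[Theorems 3.10 and 3.11]{HN}. Related remainder estimates are given in
\cite{KK}.

\begin{corollary}
If $\rho_i\le1/4$, then
\begin{align*}
|\lambda_i(1)-\lambda_i-B(i,:)E(:,i)|&\le2\|E\|\rho_i^2,\\
|\lambda_i(1)-\lambda_i-B(i,:)E(:,i)+B(i,:)EB(:,i)|&\le4\|E\|\rho_i^3.
\end{align*}
\end{corollary}

\begin{proof}
Take $t=1$. Row $i$ of the eigenvector equation reads
$\Delta(1)=E(i,:)r^{(0)}$. Since $B(:,i)=SE(:,i)$ and $E(i,:)S=-B(i,:)$, the two
left-hand sides equal $|E(i,:)r^{(1)}|$ and $|E(i,:)r^{(2)}|$. By \eqref{eq:main}
and \eqref{eq:sqrt}, $|\Delta(1)|/\eta_i\le\frac87\rho_i^2$, so
$\kappa\le\frac97\rho_i\le\frac9{28}$. Theorem~\ref{thm:vec} then gives
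\[
\|r^{(0)}\|\le\tfrac{28}{19}\rho_i,\qquad
\|r^{(1)}\|\le\tfrac{36}{19}\rho_i^2,\qquad
\|r^{(2)}\|\le\tfrac{68}{19}\rho_i^3.\qedhere
\]
\end{proof}

\section{Conclusion}

For a simple eigenvalue of a diagonal matrix and a commutator perturbation
smaller than half the gap, the quadratic bound of Hrobat and Nakatsukasa follows
from projecting the eigenvector equation orthogonally to the eigenvector. The
same step gives the optimal constant and shows that the smaller of
$\|B(i,:)\|$ and $\|B(:,i)\|$ suffices. We have not revisited the results of
\cite{HN} on multiple eigenvalues, Hermitian matrices, singular values or Jordan
blocks.

\end{document}
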